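# SOLVABILITY THRESHOLDS FOR BOUNDED CONCAVE VECTOR EQUILIBRIUM PROBLEMS UNDER IMPROVEMENT SETS IN REAL LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

*We study which improvement sets guarantee a solution of a generalized vector equilibrium problem on a convex set $A$, with no topology or continuity assumed. The bifunction $F$ takes values in an order interval $[-q,q]$, is cone-concave in its first variable, and $F(x,y)+F(y,x)$ lies in the ordering cone. We prove that any family $\Phi$ of normalized linear scalarizations has a common $\varepsilon$-solution when $\varepsilon>1-2(1-d(\Phi))/(2+s(A))$. Here $s(A)$ is an asymmetry index of $A$ and $d(\Phi)$ is half the largest mean distance in $\Phi$. For convex improvement sets this gives the threshold $s(A)/(2+s(A))$, which is exact whenever $A$ is centrally symmetric or separable in its intrinsic seminorm. For an arbitrary convex set the exact threshold is either $0$ or at least $1/3$. For strong solutions in an $n$-dimensional image space we obtain the threshold $1-2^{2-n}/(2+s(A))$, which is attained by suitable cones and sets.*

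**Keywords:** Generalized vector equilibrium problems; Improvement sets; Linear scalarization; Existence of solutions; Measures of asymmetry

**MSC2020:** 90C29; 90C33; 49J35; 52A05

## 1. Introduction

Improvement sets were introduced by Chicco et al. [1] and carried over to topological linear spaces by Gutiérrez et al. [2]. They allow exact and approximate efficiency to be treated as one notion. Chen et al. [3] used them to formulate vector equilibrium problems, and Gutiérrez et al. [4] developed their scalarization theory in real linear spaces. Liang, He and Zhang [5] joined these two lines. For the unified generalized vector equilibrium problem (UGVEP), posed in spaces with no topology, they described weak, Benson and Henig solutions by scalar problems and Lagrange multipliers.

Such descriptions do not say whether a solution exists. Existence theorems descending from Fan's inequality [6] rely on compactness and semicontinuity. Gutiérrez et al. [7] removed the topology from the image space. Han [8] removed compactness for optimization problems under improvement sets in normed spaces. His argument shows that chains of improvements terminate, but in an equilibrium problem such chains may cycle. For scalar concave-convex games, Perchet and Vigeral [9] dispensed with continuity when the payoff is bounded and one strategy set is bounded and finite dimensional. Simons [10] related the bilinear minimax equality to weak compactness.

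To our knowledge, it has not been determined how far an improvement set must lie from the origin for (UGVEP) to be solvable. We study this question for the order bounded concave bifunctions that satisfy conditions (A1) and (A2) below. The answer involves an affine invariant $s(A)\in\{0\}\cup[1,\infty]$ of the feasible set and a number $d(\Phi)\in[0,1]$ attached to a family $\Phi$ of weights. The scalar problems indexed by $\Phi$ have a common $\varepsilon$-solution as soon as
$$\varepsilon>1-\frac{2\,(1-d(\Phi))}{2+s(A)}.\tag{1}$$

Firstly, a single weight solves (UGVEP) for every convex improvement set $E$ with $\inf\{t>0\mid tq\in E\}>s(A)/(2+s(A))$. This number is exact for each individual set $A$ that is centrally symmetric or separable in its intrinsic seminorm, whatever the ordering cone. In particular, it is exact for every convex set in a space of countable dimension. On the unit ball of a Banach space it equals $0$ in the reflexive case and $1/3$ in every other case. No convex set has an exact threshold strictly between $0$ and $1/3$.

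Secondly, the family of all weights gives strong solutions, which correspond to improvement sets with convex complement. When $s(A)=0$, the best thresholds valid for all such sets are $1-1/n$ for the cone $\mathbb R^n_+$ and $1-1/(2n-1)$ for the cone of positive semidefinite Hermitian $n\times n$ matrices. For the worst $n$-dimensional cone the best threshold is $1-2^{1-n}$.

Section 2 introduces the two invariants. Section 3 proves (1) and derives the existence theorems, including one for Henig solutions under constraints. Section 4 constructs unsolvable problems below the thresholds.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces and $A\subset X$ a nonempty convex set. Let $C\subset Y$ be a nontrivial pointed convex cone and fix $q\in C\setminus\{0\}$. We write $[-q,q]=(-q+C)\cap(q-C)$ and $L(A)=\operatorname{span}(A-A)$. The algebraic interior is denoted by $\operatorname{cor}$, the algebraic dual by $Y^*$, and the dual cone by $C^+$. The standard simplex of $\mathbb R^N$ is $\Sigma_N$. We often use the identity $\lambda A+\mu A=(\lambda+\mu)A$ for $\lambda,\mu\ge0$.

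**Definition 2.1** ([2]). A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+C=E$.

We put $t_E=\inf\{t>0\mid tq\in E\}$, with $\inf\emptyset=\infty$. For $F:A\times A\rightrightarrows Y$, the problem studied in [5] asks for $\bar x\in A$ with
$$\text{(UGVEP)}\qquad F(\bar x,y)\cap(-E)=\emptyset,\quad\forall y\in A.$$
We use the following conditions, where $x,x',y,y'\in A$ and $\lambda\in[0,1]$ are arbitrary.

**(A1)** $\emptyset\ne F(x,y)\subset[-q,q]$ and $F(\lambda x+(1-\lambda)x',y)\subset\lambda F(x,y)+(1-\lambda)F(x',y)+C$.

**(A2)** $F(x,y)+F(y,x)\subset C$.

**(A3)** $F(x,x)\subset C$ and $\lambda F(x,y)+(1-\lambda)F(x,y')\subset F(x,\lambda y+(1-\lambda)y')+C$.

A single-valued bifunction is *skew* if $F(x,y)=-F(y,x)$.

**Remark 2.1.** (i) A skew bifunction satisfying (A1) satisfies all three conditions. This covers order bounded convex vector optimization problems and vector saddle point problems. Suppose next that $H:A\times A\to[-q,q]$ is monotone, that is, $H(x,y)+H(y,x)\in-C$, and is $C$-convex in its second variable. Then $F(x,y)=-H(y,x)$ satisfies (A1) and (A2), and (UGVEP) is the Minty problem for $H$.

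(ii) Problem (UGVEP) is unchanged if $Y$, $C$ and $E$ are replaced by their intersections with $\operatorname{span}[-q,q]$. If $E$ misses this subspace, every point is a solution. In this subspace $q$ is an algebraic interior point of the cone. **We therefore assume from now on that $q\in\operatorname{cor}(C)$.**

Every nonzero element of $C^+$ is then a positive multiple of an element of
$$\Lambda=\{\varphi\in C^+\mid\varphi(q)=1\}.$$
Put $\|\chi\|=\sup\chi([-q,q])$ for $\chi\in Y^*$. The diameter of $\Lambda$ is at most $2$. For $\varphi\in\Lambda$ let $f_\varphi(x,y)=\inf\varphi(F(x,y))$ and $\sigma_E(\varphi)=\inf\varphi(E)$. As in [5], let
$$S_\varphi(F,A;E)=\{x\in A\mid f_\varphi(x,y)\ge-\sigma_E(\varphi),\ \forall y\in A\}.$$

**Definition 2.2.** (i) For $\varepsilon\ge0$, a point $\bar x\in A$ is a *strong $\varepsilon$-solution* if $F(\bar x,y)\subset-\varepsilon q+C$ for all $y\in A$. Equivalently, it solves (UGVEP) for the improvement set $Y\setminus(\varepsilon q-C)$.

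(ii) ([5]) A convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some balanced absorbent convex set $V$. A point $\bar x\in A$ is an *$E$-Henig proper efficient solution* if such a $V$ can be chosen with
$$\operatorname{cone}(F(\bar x,A)+E)\cap(-\operatorname{cone}(B+V))=\{0\}.$$

**Definition 2.3.** For $\rho>0$ and a family $\mathcal K$ of nonempty convex subsets of $A$, consider the condition
$$\bigcap_{K\in\mathcal K}(K+\rho A)\neq\emptyset.\tag{2}$$
The *essential asymmetry* $s(A)$ is the infimum of the $\rho$ for which (2) holds for every such family with the finite intersection property. We define $s_0(A)$ in the same way using only decreasing sequences, and $\alpha(A)$ using all families.

Condition (2) persists when $\rho$ increases. The three numbers are translation invariant, and $s_0(A)\le s(A)\le\alpha(A)$. Testing with singletons shows that $\alpha(A)$ is the infimum of the $\rho$ for which $\rho A$ contains a translate of $-A$. Thus $\alpha(A)$ is Minkowski's measure of asymmetry [11]. For $s=\infty$ we read $s/(2+s)=1$ and $2/(2+s)=0$.

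The *intrinsic seminorm* $|\cdot|_A$ on $L(A)$ is the Minkowski functional of $A-A$. Let $X_A$ be the completion of the associated normed space. We call $A$ *separable* if $(L(A),|\cdot|_A)$ is separable. This holds for all convex sets in spaces of countable dimension, and for convex sets with nonempty interior in separable normed spaces.

**Definition 2.4.** For $\emptyset\ne\Phi\subset\Lambda$, let
$$d(\Phi)=\sup\Big\{\tfrac12\sum_{i,j=1}^N\lambda_i\lambda_j\|\varphi_i-\varphi_j\|\ \Big|\ N\ge1,\ \lambda\in\Sigma_N,\ \varphi_1,\dots,\varphi_N\in\Phi\Big\}.$$

We need four classical facts.

**Lemma 2.1** ([12]). Let $U,W$ be disjoint nonempty convex sets in a real linear space, with $\operatorname{cor}(U)\ne\emptyset$. There are a nonzero linear functional $l$ and $\beta\in\mathbb R$ with $l\le\beta$ on $U$, $l<\beta$ on $\operatorname{cor}(U)$ and $l\ge\beta$ on $W$.

**Lemma 2.2** ([13]). Let $h_1,\dots,h_k$ be real concave functions on a convex set $Q$, with $\min_ih_i<c$ on $Q$. Then some convex combination of them is at most $c$ on $Q$.

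**Lemma 2.3** ([14]). A Banach space is reflexive if and only if every decreasing sequence of nonempty bounded closed convex sets has a common point.

**Lemma 2.4** ([15]). If $\tau$ is a compactly supported signed measure of total mass zero on a Euclidean space, then $\iint|u-v|\,d\tau(u)\,d\tau(v)\le0$.

**Lemma 2.5.** Let $\alpha(A)<\infty$.

(i) If $A$ is separable, then $s(A)=s_0(A)$.

(ii) The following are equivalent: $s(A)=0$; $s_0(A)<1$; $X_A$ is reflexive.

*Proof.* Choose $r>\alpha(A)$. A point of $\bigcap_{y\in A}(y+rA)$ has the form $(1+r)x_0$ with $x_0\in A$. Translate so that $x_0=0$. Then $-A\subset rA$, so $A-A\subset(1+r)A$. Hence, for $v\in L(A)$ and $t>0$,
$$|v|_A<\frac t{1+r}\ \Longrightarrow\ v\in tA.\tag{3}$$

(i) Let $\rho>\rho'>s_0(A)$ and let $\mathcal K$ have the finite intersection property. The successive finite intersections of a countable subfamily form a decreasing sequence. Therefore any countably many of the closures $\overline{K+\rho'A}\subset L(A)$ have a common point. A separable seminormed space is Lindelöf, so all of them have a common point. By (3), $\overline{K+\rho'A}\subset K+\rho A$. Hence $s(A)\le\rho$.

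(ii) Clearly $s(A)=0$ implies $s_0(A)<1$.

Suppose $s_0(A)<\rho<1$. Call $(u_k)$ a *descendant* of $(y_k)$ if $u_k\in\operatorname{conv}\{y_j\mid j\ge k\}$ for all $k$. This relation is transitive. We show by induction on $m$ that every sequence in $A$ has a descendant of diameter at most $\rho^m$. For $m=0$ this holds because $A$ has diameter at most $1$.

Given $(y_k)$, condition (2) provides a point $w$, a descendant $(u_k)$ and points $z_k\in A$ with $w=u_k+\rho z_k$. Let $(z_k')$ be a descendant of $(z_k)$ of diameter at most $\rho^m$. Then $(w-\rho z_k')$ is a descendant of $(u_k)$ of diameter at most $\rho^{m+1}$, which completes the induction. Taking successive descendants and then the diagonal, we see that every sequence in $A$ has a Cauchy descendant.

Let $(M_k)$ be a decreasing sequence of nonempty bounded closed convex sets in $X_A$. After scaling, they lie in the open ball of radius $1/(1+r)$. By (3) there are $y_k\in A$ with $\operatorname{dist}(y_k,M_k)\le1/k$. Every descendant satisfies the same estimate, so the limit of a Cauchy descendant lies in all the $M_k$. By Lemma 2.3, $X_A$ is reflexive.

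Finally, let $X_A$ be reflexive, let $\rho>0$, and let $\mathcal K$ have the finite intersection property. The closures in $X_A$ of the members of $\mathcal K$ are weakly compact, so they share a point. Choose $w\in L(A)$ at distance less than $\rho/(1+r)$ from that point. By (3), $w\in K+\rho A$ for all $K\in\mathcal K$. Thus $s(A)=0$. □

**Example 2.1.** Let $c_{00}$ be the space of finitely supported sequences, with unit vectors $e_k$. For $N\ge1$ and $1\le r<\infty$, put
$$A_{N,r}=\{(t,x)\in\Sigma_N\times c_{00}^N\mid\|x_i^+\|_1+r\|x_i^-\|_1\le t_i,\ i=1,\dots,N\}.$$
We show that $s(A_{N,r})=r$.

Let $K_n$ consist of the points with $t_1=1$ and $x_1\in\operatorname{conv}\{e_k\mid k\ge n\}$. Suppose a point lies in every $K_n+\rho A_{N,r}$, and take $n$ beyond the support of its first sequence. The mass $1$ coming from $K_n$ must then be cancelled by a negative part of mass at most $\rho/r$. So $\rho\ge r$.

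Conversely, let $\mathcal K$ have the finite intersection property. The closures of the projections of its members on $\Sigma_N$ share a point $t^*$. Let $b$ be the barycentre of $\Sigma_N$ and let $\eta>0$. Each $K\in\mathcal K$ contains a point $(t,x)$ with $t$ so close to $t^*$ that $b'=b+(1+r)(t^*-t)/\eta\in\Sigma_N$. Since $(t,-x/r)\in A_{N,r}$,
$$((1+r)t^*+\eta b,\,0)=(t,x)+r(t,-x/r)+\eta(b',0)\in K+(r+\eta)A_{N,r}.$$
The left side does not depend on $K$, so $s(A_{N,r})\le r$.

**Lemma 2.6.** If $\dim Y=n$, then $d(\Lambda)\le1-2^{1-n}$. If $C=\mathbb R^n_+$ and $q=(1,\dots,1)$, then $d(\Lambda)\le1-1/n$.

*Proof.* The set $\Lambda$ is compact and convex, of dimension $k\le n-1$. We may assume $k\ge1$. Normalize the volume in its affine hull so that $\operatorname{vol}\Lambda=1$.

Let $0\ne v\in\Lambda-\Lambda$. A chord of $\Lambda$ parallel to $v$, of length $\ell$ in units of $v$, satisfies $\ell\|v\|\le2$. It meets its translate by $v$ in a segment of length $(\ell-1)^+\le\ell(1-\|v\|/2)$. By Fubini's theorem,
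$$\operatorname{vol}(\Lambda\cap(\Lambda+v))\le1-\|v\|/2,$$
and this also holds for $v=0$.

Given $\varphi_1,\dots,\varphi_N\in\Lambda$ and $\lambda\in\Sigma_N$, the sets $\Lambda_i=(\varphi_i+\Lambda)/2\subset\Lambda$ have volume $2^{-k}$. The Cauchy–Schwarz inequality applied to $\sum_i\lambda_i1_{\Lambda_i}$ gives
$$4^{-k}\le\sum_{i,j}\lambda_i\lambda_j\operatorname{vol}(\Lambda_i\cap\Lambda_j)\le2^{-k}\Big(1-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\varphi_i-\varphi_j\|\Big).$$
This proves the first bound.

By convexity of the norm, decomposing each $\varphi_i$ into extreme points of $\Lambda$ does not decrease the sum in Definition 2.4. For $\mathbb R^n_+$ there are $n$ extreme points, so $d(\Lambda)\le\max_{\lambda\in\Sigma_n}(1-\sum_i\lambda_i^2)=1-1/n$. □

**Remark 2.2.** The half-size copies of $\Lambda$ are borrowed from the proof of Danzer and Grünbaum's bound for antipodal sets [16]. The iteration in Lemma 2.5 resembles the proof that uniform normal structure implies reflexivity [17].

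## 3. Linear scalarization and existence of solutions

In this section we prove (1) and apply it to (UGVEP). The next lemma takes the place of compactness.

**Lemma 3.1.** Let $h_\theta:A\to[0,\infty)$ be concave and let $y_\theta\in A$, for $\theta$ in a nonempty set $\Theta$. For a finitely supported probability $\mu$ on $\Theta$, put $h_\mu=\sum\mu_\theta h_\theta$ and $y_\mu=\sum\mu_\theta y_\theta$. If $s(A)<\infty$ and $h_\mu(y_\mu)\ge m$ for every such $\mu$, then
$$\sup_{x\in A}\inf_{\theta\in\Theta}h_\theta(x)\ge\frac{2m}{2+s(A)}.$$

*Proof.* Denote the left side by $v$, which we may assume finite. Fix $c>v$ and $\rho>s(A)$. For a nonempty finite set $T\subset A$, let
$$P_T=\{\mu\mid h_\mu\le c\text{ on }\operatorname{conv}T\}.$$

We first show that $P_T\ne\emptyset$. Let $b$ be a relative interior point of $Q=\operatorname{conv}T$, and choose $t\in(0,1)$ with $(1-t)c>v$. The compact set $Q'=(1-t)Q+tb$ lies in the relative interior of $Q$, so each $h_\theta$ is continuous on it. Finitely many of the sets $\{h_\theta<(1-t)c\}$ therefore cover $Q'$. Lemma 2.2 gives $\mu$ with $h_\mu\le(1-t)c$ on $Q'$. For $x\in Q$, concavity and nonnegativity yield
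$$(1-t)h_\mu(x)\le h_\mu((1-t)x+tb)\le(1-t)c.$$
Thus $\mu\in P_T$.

The sets $K_T=\{y_\mu\mid\mu\in P_T\}$ are nonempty and convex, and they decrease as $T$ increases. Since $\rho>s(A)$, there is $x_0\in A$ with $(1+\rho)x_0\in K_T+\rho A$ for every $T$. We can therefore choose recursively
$$T_k=\{x_0,u_1,\dots,u_{k-1}\},\qquad\mu_k\in P_{T_k},\qquad u_k=y_{\mu_k},\qquad z_k\in A,$$
so that $u_k+\rho z_k=(1+\rho)x_0$ for all $k\ge1$.

Fix $n$. Put $\bar u=\frac1n\sum_{j=1}^nu_j$ and $\beta_k=(n-k+1)/n$ for $1\le k\le n$. Then
$$\bar u+\frac\rho n\sum_{j=k}^nz_j=\frac1n\sum_{j<k}u_j+(1+\rho)\beta_kx_0.\tag{4}$$
On each side of (4) the coefficients add up to $1+\rho\beta_k$. After division by this number, the right side lies in $\operatorname{conv}T_k$, where $h_{\mu_k}\le c$. Applying concavity and nonnegativity to the left side, we obtain
$$h_{\mu_k}(\bar u)\le(1+\rho\beta_k)c.$$

For $\mu=\frac1n\sum_{k=1}^n\mu_k$ we have $y_\mu=\bar u$. Hence
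$$m\le h_\mu(\bar u)\le\Big(1+\rho\,\frac{n+1}{2n}\Big)c.$$
Letting $n\to\infty$, $c\downarrow v$ and $\rho\downarrow s(A)$ completes the proof. □

**Theorem 3.1.** Let $F$ satisfy (A1) and (A2), and let $\emptyset\ne\Phi\subset\Lambda$. If
$$\varepsilon>1-\frac{2(1-d(\Phi))}{2+s(A)},$$
then
$$\bigcap_{\varphi\in\Phi}S_\varphi(F,A;\varepsilon q+C)\ne\emptyset.$$
When $\Phi$ is a singleton, (A2) may be replaced by (A3).

*Proof.* We have $\sigma_{\varepsilon q+C}(\varphi)=\varepsilon$ and $|f_\varphi|\le1$, so the case $s(A)=\infty$ is trivial. Otherwise let $\Theta=\Phi\times A$. For $\theta=(\varphi,y)$ put $h_\theta=1+f_\varphi(\cdot,y)$ and $y_\theta=y$. By (A1), each $h_\theta$ is concave and nonnegative.

For $a\in F(x,y)$, $b\in F(y,x)$ and $\varphi,\psi\in\Lambda$, condition (A2) gives
$$\psi(a)+\varphi(b)=(\psi-\varphi)(a)+\varphi(a+b)\ge-\|\varphi-\psi\|.$$
Thus $f_\psi(x,y)+f_\varphi(y,x)\ge-\|\varphi-\psi\|$. Let $\mu$ give weights $\lambda_j$ to the pairs $(\varphi_j,y_j)$. By concavity and symmetrization,
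$$\sum_j\lambda_jf_{\varphi_j}(y_\mu,y_j)\ge\sum_{i,j}\lambda_i\lambda_jf_{\varphi_j}(y_i,y_j)\ge-\frac12\sum_{i,j}\lambda_i\lambda_j\|\varphi_i-\varphi_j\|\ge-d(\Phi).$$

If instead $\Phi=\{\varphi\}$ and (A3) holds, then $f_\varphi$ is convex in its second variable. Hence
$$\sum_j\lambda_jf_\varphi(y_\mu,y_j)\ge f_\varphi(y_\mu,y_\mu)\ge0=-d(\Phi).$$

In both cases Lemma 3.1 applies with $m=1-d(\Phi)$. It gives $\bar x\in A$ with $h_\theta(\bar x)\ge1-\varepsilon$ for all $\theta$, which is the assertion. □

**Theorem 3.2.** Let $F$ satisfy (A1) and one of (A2), (A3). Let $E$ be a convex improvement set with
$$t_E>\frac{s(A)}{2+s(A)}.$$
Then (UGVEP) has a solution. If moreover $E\subset C$ and $C$ has a base $B$, then there is an $E$-Henig proper efficient solution.

*Proof.* Choose $\varepsilon$ and $t$ with $s(A)/(2+s(A))<\varepsilon<t<t_E$. Since $tq\notin E$ and $E+C=E$, the sets $tq-C$ and $E$ are disjoint. Lemma 2.1 gives $\varphi\in\Lambda$ with $\sigma_E(\varphi)\ge t$. By Theorem 3.1 there is $\bar x$ with $\varphi\ge-\varepsilon$ on $F(\bar x,A)$. As $\varphi\le-t$ on $-E$, the point $\bar x$ solves (UGVEP).

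For the second assertion, $B$ is disjoint from some balanced absorbent convex set. Lemma 2.1 gives $\varphi_0\in\Lambda$ with $\inf\varphi_0(B)>0$. Choose $\eta\in(0,1)$ with $(1-\eta)t>\varepsilon$, and put $\psi=(1-\eta)\varphi+\eta\varphi_0$. Then $\beta=\inf\psi(B)>0$, and $\sigma_E(\psi)>\varepsilon$ because $E\subset C$.

Theorem 3.1 gives $\bar x$ with $\psi\ge0$ on $\operatorname{cone}(F(\bar x,A)+E)$. For $V=\{v\mid|\psi(v)|\le\beta/2\}$ we have $\psi>0$ on $B+V$. Hence $V$ satisfies Definition 2.2 (ii). □

Now let $D\subset Z$ be a convex cone and let $G:A\rightrightarrows Z$ be $D$-convex, that is,
$$\lambda G(x)+(1-\lambda)G(x')\subset G(\lambda x+(1-\lambda)x')+D.$$
The constrained problem (UGVEPC) of [5] is (UGVEP) on the convex set $S=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$.

**Corollary 3.1.** Suppose there are $x_0\in A$, $z_0\in Z$ and $M\ge0$ such that $G(x_0)$ meets $-z_0-D$ and every $G(x)$ meets $Mz_0-D$. Then $S\ne\emptyset$ and $s(S)\le(1+M)s(A)$. Consequently, Theorem 3.2 holds for (UGVEPC) with $(1+M)s(A)$ in place of $s(A)$.

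*Proof.* By $D$-convexity, $A+Mx_0\subset(1+M)S$. Hence $w\in K+\rho A$ implies $w+\rho Mx_0\in K+\rho(1+M)S$. Apply this to the members of a family of convex subsets of $S$ with the finite intersection property. □

**Theorem 3.3.** Let $F$ satisfy (A1) and (A2). A strong $\varepsilon$-solution exists whenever
$$\varepsilon>1-\frac{2(1-d(\Lambda))}{2+s(A)}.$$
In particular, one exists in each of the following cases:

(i) $\dim Y=n$ and $\varepsilon>1-\dfrac{2^{2-n}}{2+s(A)}$;

(ii) $C=\mathbb R^n_+$, $q=(1,\dots,1)$ and $\varepsilon>1-\dfrac{2}{n(2+s(A))}$.

*Proof.* Theorem 3.1 with $\Phi=\Lambda$ gives $\varepsilon'<\varepsilon$ and $\bar x\in A$ such that $\varphi(z)\ge-\varepsilon'$ for all $\varphi\in\Lambda$ and $z\in F(\bar x,A)$. If $z+\varepsilon q\notin C$ for such a $z$, Lemma 2.1 gives $\varphi\in\Lambda$ with $\varphi(z)\le-\varepsilon$, a contradiction. Cases (i) and (ii) follow from Lemma 2.6. □

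**Remark 3.1.** Theorem 3.1 of [5] identifies the weakly efficient solutions with the union of the sets $S_\varphi$. Theorem 3.1 above gives conditions under which these sets, and even their intersections, are nonempty. For one weight and a bounded finite dimensional set $A$, the version with (A3) follows from [9].

## 4. Optimality of the thresholds

Call $f:A\times A\to[-1,1]$ a *test bifunction* if it is skew and concave in its first variable. It is then convex in its second variable. Let
$$\delta(A)=\sup\Big\{\varepsilon\ge0\ \Big|\ \text{some test bifunction has }\inf_{y\in A}f(x,y)\le-\varepsilon\text{ for all }x\in A\Big\}.$$

The main construction transfers to $A$ the game in which the larger integer wins, going back to Wald [18]. We add a move that forfeits the game.

**Lemma 4.1.** $\delta(A)\ge s_0(A)/(2+s_0(A))$.

*Proof.* We may assume $s_0(A)>0$. Let $0<\rho<s_0(A)$. Choose decreasing nonempty convex sets $K_n\subset A$ with $\bigcap_n(K_n+\rho A)=\emptyset$, and choose $y_n\in K_n$. For $x\in A$, let $R(x)$ be the set of finitely supported probabilities $\nu$ on $\{0,1,2,\dots\}$ such that
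$$x\in\nu_0A+\sum_{j\ge1}\nu_jy_j.$$
Each $R(x)$ contains the point mass at $0$, and the graph of $R$ is convex. We claim that
$$\inf_{k\ge1}\ \sup_{\nu\in R(x)}\Big(\rho\sum_{j\ge k}\nu_j-\nu_0\Big)\le0,\qquad\forall x\in A.\tag{5}$$

Otherwise there are $x\in A$, $\eta>0$ and $\nu^k\in R(x)$ with $\rho\sum_{j\ge k}\nu^k_j\ge\nu^k_0+\eta$ for all $k$. Along a subsequence, $\nu^k_j\to\lambda_j$ for each $j\ge1$, and $\sum_j\lambda_j\le1$. Choose a finitely supported nonnegative sequence $(\lambda_j')_{j\ge1}$ such that $\lambda'_j<\lambda_j$ whenever $\lambda_j'>0$, and $\sum_j(\lambda_j-\lambda'_j)<\eta$. Put
$$x'=x-\sum_j\lambda_j'y_j,\qquad M=1-\sum_j\lambda_j'>0.$$

Fix $n$ beyond the support of $\lambda'$. For a sufficiently large $k\ge n$ in the subsequence, we have $\nu_j^k\ge\lambda_j'$ for all $j\ge1$ and $\sum_{1\le j<n}(\nu^k_j-\lambda_j')<\eta$. Set
$$\beta=\sum_{j\ge n}\nu_j^k,\qquad\gamma=\nu_0^k+\sum_{1\le j<n}(\nu_j^k-\lambda_j').$$
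Then $\beta+\gamma=M$ and $\gamma<\nu_0^k+\eta\le\rho\beta$, so $\beta>M/(1+\rho)$. Since $K_n\subset A$,
$$x'\in\beta K_n+\gamma A\subset\frac M{1+\rho}(K_n+\rho A).$$
Thus $(1+\rho)x'/M$ lies in $K_n+\rho A$ for all large $n$, and hence for all $n$. This contradiction proves (5).

Put $c=\rho/(2+\rho)$. Define a skew matrix by
$$b(j,k)=c\operatorname{sgn}(j-k),\qquad b(j,0)=1=-b(0,j)\quad(j,k\ge1),\qquad b(0,0)=0,$$
and extend it bilinearly to finitely supported probabilities. Let
$$f^-(x,y)=\sup_{\nu\in R(x)}\inf_{\mu\in R(y)}b(\nu,\mu),\qquad f^+(x,y)=\inf_{\mu\in R(y)}\sup_{\nu\in R(x)}b(\nu,\mu).$$

The function $\inf_{\mu\in R(y)}b(\nu,\mu)$ is concave in $\nu$. It is convex in $y$ because $R$ has convex graph. Taking the supremum over $\nu\in R(x)$ and using the convex graph again, we see that $f^-$ is concave in $x$ and convex in $y$. The same holds for $f^+$, since $f^+(x,y)=-f^-(y,x)$. Moreover, $-1\le f^-\le f^+\le1$. Therefore $f=(f^-+f^+)/2$ is a test bifunction with $f\le f^+$.

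The point mass at $k$ belongs to $R(y_k)$. For $\nu\in R(x)$ and $\beta=\sum_{j\ge k}\nu_j$, the identity $2c=(1-c)\rho$ gives
$$b(\nu,k)\le c\beta-c(1-\beta-\nu_0)-\nu_0=-c+(1-c)(\rho\beta-\nu_0).$$
By (5), $\inf_kf(x,y_k)\le-c$ for every $x\in A$. It remains to let $\rho\uparrow s_0(A)$. □

**Lemma 4.2.** If $\alpha(A)=\infty$, then $\delta(A)=1$.

*Proof.* For $x,y\in A$, write $y\prec x$ if $x\in\lambda y+(1-\lambda)A$ for some $\lambda\in(0,1]$. Let $\chi(x,y)$ equal $1$ if $y\prec x$ and $0$ otherwise.

Let $0<t<1$. Then $y\prec x$ implies $y\prec tx+(1-t)x'$. Also, $ty+(1-t)y'\prec x$ implies $y\prec x$ and $y'\prec x$. So $\chi$ is concave in $x$ and convex in $y$, and $f(x,y)=\chi(x,y)-\chi(y,x)$ is a test bifunction.

Suppose that for every $x$ there is $y'$ with $y'\not\prec x$. Then $f(x,(x+y')/2)=-1$, and $\delta(A)=1$.

Otherwise we may translate so that $0\in A$ and $y\prec0$ for all $y\in A$. The function
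$$p(y)=1+\inf\{r>0\mid-y\in rA\}$$
is finite on $A$. It is unbounded because $\alpha(A)=\infty$. If $x\in\lambda y+(1-\lambda)A$ and $-x\in rA$, then $-\lambda y\in(r+1-\lambda)A$. Hence
$$x\in\lambda y+(1-\lambda)A\ \Longrightarrow\ p(x)\ge\lambda p(y).\tag{6}$$

Choose $y_j\in A$ with $p(y_j)\ge4^j$, and let $K_n=\operatorname{conv}\{y_j\mid j\ge n\}$. Every convex combination in $K_n$ gives weight at least $2^{-j}$ to some $y_j$ with $j\ge n$. By (6), $(1+\rho)x\in K_n+\rho A$ forces $p(x)\ge2^n/(1+\rho)$. Thus $\bigcap_n(K_n+\rho A)=\emptyset$ for every $\rho>0$. So $s_0(A)=\infty$, and Lemma 4.1 applies. □

**Theorem 4.1.** Let $A$ be a nonempty convex set.

(i) $\dfrac{s_0(A)}{2+s_0(A)}\le\delta(A)\le\dfrac{s(A)}{2+s(A)}$.

(ii) If $A$ is separable, or centrally symmetric, or satisfies $\alpha(A)=\infty$, then
$$\delta(A)=\frac{s(A)}{2+s(A)}.$$

(iii) If $\alpha(A)<\infty$ and $X_A$ is reflexive, then $s(A)=\delta(A)=0$. In every other case $s(A)\ge1$ and $\delta(A)\ge1/3$.

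(iv) For any $Y,C,q$ and any improvement set $E$ with $t_E<\delta(A)$, there is a skew $F$ satisfying (A1)–(A3) for which (UGVEP) has no solution.

*Proof.* (i) The lower bound is Lemma 4.1. The upper bound is Theorem 3.1 with $Y=\mathbb R$, $C=\mathbb R_+$ and $q=1$.

(ii) If $\alpha(A)=\infty$, Lemma 4.2 and (i) give $\delta(A)=1$ and $s(A)=\infty$. Now let $\alpha(A)<\infty$. If $A$ is separable, then $s_0(A)=s(A)$ by Lemma 2.5 (i). If $A$ is centrally symmetric, then $\alpha(A)\le1$. Lemma 2.5 (ii) then shows that $s_0(A)$ and $s(A)$ are both $0$ or both $1$. In each case (i) gives the equality.

(iii) This follows from (i), Lemma 2.5 (ii) and Lemma 4.2.

(iv) Choose $t$ with $t_E<t<\delta(A)$, so that $tq\in E$. There is a test bifunction $f$ such that every $x$ admits a $y$ with $f(x,y)<-t$. For $F=fq$ and this $y$ we get $F(x,y)\in-tq-C\subset-E$. □

**Remark 4.1.** (i) For the sets in Theorem 4.1 (ii) and convex $E$, Theorems 3.2 and 4.1 decide whether all the problems considered are solvable, except at the single value $t_E=\delta(A)$. The threshold does not depend on the ordering cone. By Example 2.1 and Lemma 4.2, it takes every value in $[1/3,1]$.

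(ii) For nonseparable, nonsymmetric sets with $\alpha(A)<\infty$, we prove only the bounds in (i) and the alternative in (iii).

(iii) The role of reflexivity at threshold $0$ parallels the link between minimax theorems and weak compactness in [10]. Theorem 4.1 shows in addition that the gap cannot be small. If every test bifunction on $A$ has an $\varepsilon$-solution for one fixed $\varepsilon<1/3$, then Theorem 3.2 applies to every convex $E$ with $t_E>0$.

We now turn to the dependence on the cone. Every simplex has $s(\Sigma_N)=0$ by Lemma 2.5.

**Theorem 4.2.** Let $\varepsilon\ge0$. In each of the following cases there is a skew bi-affine $F:A\times A\to[-q,q]$ with no strong $\varepsilon$-solution.

(i) Either $C=\mathbb R^n_+$, $q=(1,\dots,1)$ and $N=n$, or
$$C=\{(t,v)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|v\|_1\},\qquad q=(1,0),\qquad N=2^{n-1}.$$
The number $r\in\{0\}\cup[1,\infty)$ is arbitrary, $A$ is a suitable set with $s(A)=r$, and $\varepsilon<1-\dfrac2{N(2+r)}$.

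(ii) $C$ is the cone of positive semidefinite complex Hermitian $n\times n$ matrices, $n\ge2$, $q=I$, $A$ is a suitable simplex, and $\varepsilon<d(\Lambda)$. Here
$$d(\Lambda)=\frac{2n-2}{2n-1}.$$

(iii) $C$ is arbitrary, $A$ is a suitable simplex, and $\varepsilon<1-2(1-d(\Lambda))$.

*Proof.* (i) There are $\varphi_1,\dots,\varphi_N\in\Lambda$ and $a_{ij}=-a_{ji}\in[-q,q]$ with $\varphi_j(a_{ij})=-1$ for $i\ne j$. For $\mathbb R^n_+$, take the coordinate functionals and $a_{ij}=e_i-e_j$. For the second cone, take $\varphi_\omega(t,v)=t+\langle\omega,v\rangle$ with $\omega\in\{-1,1\}^{n-1}$. Put $a_{\omega\omega'}=(0,\omega_le_l)$, where $l$ is the first coordinate in which $\omega$ and $\omega'$ differ.

Let $r\ge1$, $A=A_{N,r}$ and $c=r/(2+r)$. On $c_{00}$ put
$$\ell(u)=\sum_ku_k,\qquad\Gamma(u,v)=\sum_{k,l}\operatorname{sgn}(k-l)u_kv_l.$$
Up to sign, $\Gamma$ is the skew form of Gossez [19]. Define
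$$F((t,x),(t',y))=\sum_{i\ne j}t_it'_ja_{ij}+c\sum_{i=1}^N\big[\Gamma(x_i,y_i)+t_i'\ell(x_i)-t_i\ell(y_i)\big]q.$$
This bifunction is skew and bi-affine.

The set $A$ is the convex hull of the points with $t_i=1$ and $x_i\in\{e_k,-e_k/r\}$ for some $i$ and $k$. On a pair of such points, $F$ is either some $a_{ij}$ or a multiple of $q$ with coefficient at most $c(1+2/r)=1$ in modulus. So $F$ takes values in $[-q,q]$.

Given $(t,x)\in A$, choose $j$ with $t_j\le1/N$. Take $t'_j=1$ and $y_j=e_k$, with $k$ beyond the support of $x_j$. Then $\Gamma(x_j,e_k)=-\ell(x_j)$, and
$$\varphi_j\big(F((t,x),(t',y))\big)=-(1-t_j)-ct_j\le-1+\frac2{N(2+r)}<-\varepsilon.$$
For $r=0$, take $A=\Sigma_N$ and keep only the first sum in $F$. The same estimate holds with $c=0$.

For (ii) and (iii), it suffices to find $\varphi_1,\dots,\varphi_N\in\Lambda$, $\lambda\in\Sigma_N$ and $a_{ij}=-a_{ji}\in[-q,q]$ with
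$$\sum_j\lambda_j\varphi_j(a_{ij})<-\varepsilon,\qquad i=1,\dots,N.\tag{7}$$
Indeed, let $F(t,t')=\sum_{i,j}t_it_j'a_{ij}$ on $\Sigma_N$. By (7), every $t$ admits a vertex $e_j$ with $\varphi_j(F(t,e_j))<-\varepsilon$.

(ii) Here $\Lambda$ is the set of density matrices with the trace norm. Its extreme points form the set $\mathcal P$ of rank one orthogonal projections. For distinct $P,Q\in\mathcal P$, the nonzero eigenvalues of $P-Q$ are $\pm\varrho(P,Q)$, where
$$\varrho(P,Q)=\sqrt{1-\operatorname{tr}PQ}.$$
So $\varrho(P,Q)=\frac12\|P-Q\|$, and $\varrho$ is a constant multiple of the Hilbert–Schmidt distance.

Let $\pi$ be the unitarily invariant probability on $\mathcal P$. For fixed $P$, the variable $\operatorname{tr}PQ$ has density $(n-1)(1-t)^{n-2}$ on $[0,1]$ under $\pi$. Therefore
$$\int\varrho(P,Q)\,d\pi(Q)=J:=\frac{2n-2}{2n-1},\qquad\forall P\in\mathcal P.$$
For any probability $\mu$ on $\mathcal P$, Lemma 2.4 applied to $\mu-\pi$ gives $\iint\varrho\,d\mu\,d\mu\le J$. Passing to extreme points as in Lemma 2.6, we get $d(\Lambda)\le J$.

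Let $\eta>0$. Partition $\mathcal P$ into finitely many nonempty Borel sets of $\varrho$-diameter less than $\eta$. Let $\lambda_j$ be their $\pi$-measures, and choose a point $P_j$ in each. Then $\sum_j\lambda_j\varrho(P_i,P_j)\ge J-\eta$ for every $i$. As $\eta$ is arbitrary, $d(\Lambda)=J$.

Put $\varphi_j(a)=\operatorname{tr}(P_ja)$, $a_{ii}=0$, and $a_{ij}=(P_i-P_j)/\varrho(P_i,P_j)$ for $i\ne j$. Then $a_{ij}\in[-I,I]$ and $\varphi_j(a_{ij})=-\varrho(P_i,P_j)$. So (7) holds when $\eta<J-\varepsilon$.

(iii) Let $\eta>0$. Choose $\varphi_1,\dots,\varphi_N\in\Lambda$ such that
$$d'=\max_{\lambda\in\Sigma_N}\tfrac12\sum_{i,j}\lambda_i\lambda_j\|\varphi_i-\varphi_j\|>d(\Lambda)-\eta.$$
Fix a maximizer $\lambda$ and discard the indices with $\lambda_i=0$. By the first order condition, $\sum_j\lambda_j\|\varphi_i-\varphi_j\|$ does not depend on $i$, so it equals $2d'$.

Choose $a_{ij}=-a_{ji}\in[-q,q]$ with $(\varphi_i-\varphi_j)(a_{ij})\ge\|\varphi_i-\varphi_j\|-\eta$. Since $\varphi_i(a_{ij})\le1$,
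$$\sum_j\lambda_j\varphi_j(a_{ij})\le1-2d'+\eta<1-2d(\Lambda)+3\eta.$$
For small $\eta$ this gives (7). □

**Remark 4.2.** (i) By Theorem 4.2 (i), both explicit bounds in Theorem 3.3 are optimal for every $n$ and every possible finite value of $s(A)$. Over the sets with $s(A)=0$, the general bound is optimal for the Hermitian cone. For an arbitrary cone, the best margin $1-\varepsilon$ over those sets lies between $1-d(\Lambda)$ and $2(1-d(\Lambda))$. In particular, a uniform tolerance smaller than $1$ is available on them exactly when $d(\Lambda)<1$. The mean distance computation in the proof of (ii) follows the classical argument for spheres [20].

(ii) The exponentially small margin does not occur in vector optimization. Let $\dim Y=n$ and $F(x,y)=g(y)-g(x)\in[-q,q]$, with $g$ $C$-convex. Let $v$ be the centroid of $W=\overline{\operatorname{conv}}\,g(A)$, where $C$ is assumed closed. The classical centroid inequality [11] gives $W-v\subset\frac n{n+1}(W-W)\subset\frac n{n+1}[-q,q]$. Since $v\in\operatorname{conv}g(A)$, some $\bar x\in A$ has $g(\bar x)\in v-C$. This point is a strong $\frac n{n+1}$-solution, whatever the convex set $A$.
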